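# Identifiability of Multi-Temperature Drifting in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A drifting model is trained with a vector field that vanishes when the generated distribution equals the data distribution. The converse is known for one Gaussian or Laplacian kernel. The field used for image generation, however, is a sum of Laplacian fields at several temperatures, and its terms might cancel. We prove that in high dimension they do not. For fixed temperatures and positive weights, zero drift implies equality for all probability measures in a ball of radius $\delta\tau_{\min}\sqrt d$, where $\delta>0$ does not depend on the dimension $d$. We also bound the distance between the distributions by the size of the summed field. The corresponding statement for Gaussian kernels is false: we construct two distinct compactly supported distributions whose three Gaussian fields cancel in every dimension.

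## 1 Introduction

A drifting model [1] trains a one-step generator by moving its samples along a field $\mathbf V_{p,q}$, computed from the data distribution $p$ and the generated distribution $q$. The samples stop when the field is zero. The field is called *identifiable* if $\mathbf V_{p,q}\equiv0$ forces $p=q$.

Deng et al. [1] proved identifiability for the Gaussian kernel, and for the Laplacian kernel when $p$ and $q$ are Gaussian. They left two cases open: the Laplacian kernel with general distributions, and fields aggregated over several temperatures. Lee and Chun [2] settled the first. The second concerns the form of field that is used in the image experiments of [1]. It does not follow from the first, because every temperature has its own normalizing denominator.

In this paper, we prove identifiability for *aggregated* Laplacian fields in high dimension (Theorem 3.1). The number of temperatures is arbitrary, and no weight needs to dominate the others. The distributions may be discrete or singular, and they need not be close to each other. They need only lie in a common ball, whose radius in units of temperature can grow like $\sqrt d$. The theorem is quantitative, so it also shows that $\mathbf V\approx0$ implies $q\approx p$.

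We further show that aggregation can destroy identifiability (Theorem 3.2). Each Gaussian field is identifiable, yet a positive combination of three of them can vanish for $p\ne q$. The same pair $p,q$ works in all dimensions.

## 2 Related Work

**Single-Temperature Identifiability.** The Gaussian field is a difference of smoothed scores, which gives identifiability [1, 3, 4, 5]. The closest work to ours is that of Lee and Chun [2]. They treat one Gaussian or Matérn kernel, including the Laplacian kernel, for arbitrary probability measures in every dimension. They also treat blockwise products of these kernels. Their Matérn stability estimate involves a derivative of the field. We use their companion potential, Eq. (2) below. Their subsequent Wronskian argument relies on having a single normalizer, and our proof takes a different route.

**Modified Fields.** Identifiability has also been obtained by changing the normalization [6, 8], or by replacing displacements with kernel gradients [7]. We keep the mean-shift field of [1].

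**Multiple Scales and High Dimension.** Stéphanovitch and Aamari [9] average heat or Ornstein–Uhlenbeck fields over a continuum of scales, and prove convergence near reference distributions. Lai et al. [3] show that the Laplacian field approximates a score difference in high dimension, under shell-concentration assumptions. Our conclusion is exact in finite dimension and needs no such concentration.

**Analytic Tools.** We use Bessel polynomials [10], Hobson's differentiation formula [11], the dimension-free reverse Hölder inequality for spherical harmonics [12], and Rellich's identity [13]. The division argument in Lemma A.1 is standard in the theory of entire functions.

## 3 Zero Drift at Multiple Temperatures

### 3.1 The Aggregated Field

For a positive kernel $k$, the mean-shift drifting field is

$$
\mathbf V^k_{p,q}(x)=\frac{\int k(x-y)(y-x)\,dp(y)}{\int k(x-y)\,dp(y)}-\frac{\int k(x-y)(y-x)\,dq(y)}{\int k(x-y)\,dq(y)} .
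$$

Given kernels $k_1,\dots,k_m$ and weights $a_i\ge0$, the aggregated field is

$$
\mathbf V_{p,q}=\sum_{i=1}^m a_i\mathbf V^{k_i}_{p,q}.\tag{1}
$$

We normalize the weights by $a_1=1$.

### 3.2 Laplacian Kernels

**Theorem 3.1 (Identifiability and stability).** *Fix temperatures $0<\tau_1<\dots<\tau_m$ and a number $A>0$, and let $k_i(x)=e^{-|x|/\tau_i}$. There are $\delta>0$ and $d_0$, depending only on $A$ and the ratios $\tau_i/\tau_1$, with the following property.*

*Let $d\ge d_0$ and $a_2,\dots,a_m\in[0,A]$. Let $p,q$ be Borel probability measures on $\mathbb R^d$, supported in a common ball of radius $\delta\tau_1\sqrt d$. Then*

$$
\mathbf V_{p,q}\equiv0\quad\Longrightarrow\quad p=q .
$$

*Moreover, with $v=\sup_x|\mathbf V_{p,q}(x)|$,*

$$
\|p-q\|_{H^{-d-2}(\mathbb R^d)}\le C_d\,v,\qquad \mathcal W_1(p,q)\le C_d\,v^{1/(d+2)} .
$$

*Here $\mathcal W_1$ is the Wasserstein distance, and $C_d$ depends only on $d$, $A$ and the temperatures.*

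The proof is in Appendix A. It compares the field far from the data with the field near the data.

At distances of order $d$, a mode of order $n$ enters the field with a factor of the form $\sum_i a_i\tau_i^{-n}$. This factor is positive, so the temperatures reinforce each other. We control modes up to an order proportional to $d$, which determines the difference of the distributions, as seen from outside, up to an exponentially small relative error.

At distances below a small multiple of $\tau_1\sqrt d$, all temperatures act like one differential operator. An energy estimate for this operator carries the exterior information inward. Its exponential loss is smaller than the exponential gain outside.

**Relation to Feature Normalization.** In [1], features in $\mathbb R^d$ are scaled to have average distance $\sqrt d$, and the temperatures are fixed multiples of $\sqrt d$. Suppose the feature radius is a bounded multiple of the average distance. Then the ratio of radius to temperature is bounded, and our support condition holds for all large $d$.

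**Relation to Drift Normalization.** The weights in [1] depend on $p$ and $q$. Theorem 3.1 is uniform over $[0,A]^{m-1}$, so it applies to such weights whenever their ratios to the first weight are at most $A$.

### 3.3 Gaussian Kernels

Write $G_t(x)=e^{-t|x|^2}$.

**Theorem 3.2 (A spurious equilibrium).** *There are $T>1$, positive weights, and distinct compactly supported probability measures $p,q$ on $\mathbb R$ with the following property. For every $d\ge1$, if $p$ and $q$ are placed on a coordinate axis of $\mathbb R^d$, then the aggregated field of $G_T,G_1,G_{1/2}$ vanishes everywhere.*

The proof is in Appendix B. It first finds a cancellation at five points. It then extends the cancellation to the whole line, using the fact that a product of Gaussian mixtures is a Gaussian mixture. By Theorem 3.1, any fixed Laplacian aggregate distinguishes this pair once $d$ is large.

## 4 Discussion and Conclusion

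Aggregating temperatures preserves identifiability for the Laplacian kernel on bounded high-dimensional data, whereas it can destroy identifiability for the Gaussian kernel.

Our positive result has limits. Both distributions must have bounded support, and we do not know whether the order $\sqrt d$ is optimal. We have not computed $\delta$ or $d_0$, so we make no claim about a particular feature width. As in the identifiability propositions of [1], the hypothesis concerns the population field on the whole space. Mini-batch effects and the additional softmax over generated samples are not covered.

## A Derivations for Laplacian Kernels

### A.1 Setup

**Parameters.** After translation and dilation, $\tau_1=1$ and the supporting ball is $B_R$, centered at zero, with $R=\delta\sqrt d$. Put $\kappa_i=1/\tau_i$. Adding a term of weight zero if necessary, we may assume $m\ge2$.

We choose $\varepsilon$ small, then $L$ large, then $\delta$ small, and finally $d$ large. Each choice may depend on the preceding ones. Set

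$$
N=\lfloor\varepsilon^2d\rfloor,\qquad z_0=\frac1{\varepsilon d},\qquad R_1=LR,\qquad \alpha=\frac{d+3}2 .
$$

Thus $Nz_0\le\varepsilon$, $N\ge\varepsilon^2d/2$, and $1\le R\le R_1\le\sqrt d$.

Constants $C$ depend only on the $\kappa_i$ and $A$. Constants $C_\varepsilon$ may also depend on $\varepsilon$, but **not on $L$, $\delta$ or $d$**. Constants $C_d$ may depend on all these parameters. The notation $C^d$ denotes a power. No constant depends on $p$, $q$ or the choice of weights in $[0,A]$.

**Companion potential.** Let $k_\kappa=e^{-\kappa|x|}$ and $K_\kappa=\kappa^{-2}(1+\kappa|x|)e^{-\kappa|x|}$. A subscript $i$ stands for $\kappa_i$. Then $K_\kappa\in C^2$, and (see [2])

$$
\nabla K_\kappa=-xk_\kappa,\qquad(\kappa^2-\Delta)K_\kappa=(d+1)k_\kappa,\qquad \widehat K_\kappa(\xi)=\frac{(d+1)!\,|B_1|\,\kappa}{(\kappa^2+|\xi|^2)^{\alpha}} .\tag{2}
$$

**A linear equation.** Let $d\theta$ be the uniform probability measure on $S^{d-1}$. Recall that

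$$
\int e^{\theta\cdot y}d\theta\le e^{|y|^2/(2d)} .\tag{3}
$$

Define

$$
f=p-\lambda q,\qquad W=K_1*f,\qquad P(\zeta)=\sum_{n=0}^N\frac1{n!}\int(\zeta\cdot y)^n\,df(y),
$$

where $\lambda$ is chosen so that $\int P(\theta)\,d\theta=0$. For $y\in B_R$, the spherical mean of $\sum_{n\le N}(\theta\cdot y)^n/n!$ lies in $[1,e^{\delta^2/2}]$. Hence $\lambda\in[1/2,2]$.

With $M_i=(k_i*(yp))/(k_i*p)$, Eq. (1) becomes

$$
\sum_i a_i\,\frac{k_i*(yf)-M_i\,(k_i*f)}{k_i*q}=\lambda\mathbf V .\tag{4}
$$

We regard this as a linear equation for $f$.

### A.2 A Norm That Controls Moments

Let $\psi$ be the probability density proportional to $(1-|x|^2/R^2)_+^{2d}$. Put $\|f\|_*=\|f*\psi\|_{L^1}$.

**Lemma A.1.**

*(a) There is a radial probability measure $\mu_0$ such that*

$$
\|f\|_*\le \frac{C^d}{|B_{3R}|}\int_{B_{3R}}|\mu_0*W| .
$$

*(b) Let $F$ be holomorphic with $|F|\le1$ in the ball of radius $R'\ge200R$ in $\mathbb C^d$. Let $T_NF$ be its Taylor polynomial of degree $N$ at zero. Then*

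$$
\Big|\int F\,df\Big|\le C^d\|f\|_*,\qquad\Big|\int(F-T_NF)\,df\Big|\le C^d(R/R')^N\|f\|_* .
$$

*Proof.* (a) Let $b=\lceil\alpha\rceil$ and $\widehat\mu_0=(1+|\xi|^2)^{\alpha-b}$. Then $\mu_0$ is a point mass or a Bessel probability density. By (2),

$$
f*\psi=\frac{(\mu_0*W)*(1-\Delta)^b\psi}{(d+1)!\,|B_1|} .\tag{5}
$$

For $h=1-|x|^2/R^2$ we have

$$
R^2\Delta h^n=4n(n-1)h^{n-2}-\big(4n(n-1)+2dn\big)h^{n-1} .
$$

On polynomials in $h$ of degree at most $2d$, the operator $1-\Delta$ therefore multiplies the sum of absolute coefficients by at most $37d^2/R^2$. Also $\psi\in C^{2b}$, and $\int h_+^{2d}\ge C^{-d}|B_R|$. It follows that $\|(1-\Delta)^b\psi\|_{L^1}\le C^d(d/R)^{2b}$.

The left side of (5) is supported in $B_{2R}$, where only the values of $\mu_0*W$ on $B_{3R}$ enter. Integrate, and use $(d/R)^{2b}(3R)^d/(d+1)!\le C^d$.

(b) Fix a unit vector $\zeta\in\mathbb C^d$. Put $E(t)=\int e^{t\zeta\cdot y}df(y)$ and $J(t)=\int e^{t\zeta\cdot y}\psi(y)\,dy$. Then

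$$
|EJ|\le\|f\|_*e^{2R|t|},\qquad|J|\le e^{R|t|},\qquad J(0)=1 .
$$

If $\|f\|_*=0$, then $E\equiv0$ for every $\zeta$, so $f=0$. Otherwise, by homogeneity, assume $\|f\|_*=1$.

By Jensen's formula, the mean of $\log^-|J|$ on $|t|=r$ is at most the mean of $\log^+|J|$, which is at most $Rr$. The mean of $\log^+|E|$ is thus at most $3Rr$. The Poisson inequality with $r=2|t|$ gives $|E(t)|\le e^{18R|t|}$. Cauchy's estimate now yields

$$
\Big|\int(\zeta\cdot y)^n\,df\Big|\le(50R)^n .
$$

The degree-$n$ homogeneous part $F_n$ of $F$ is bounded by $(R')^{-n}$ on the complex unit sphere. It satisfies the reproducing formula [14]

$$
F_n(y)=\binom{n+d-1}{n}\int_{|\zeta|=1}F_n(\zeta)(\bar\zeta\cdot y)^n\,d\zeta ,
$$

where the measure is normalized. Hence $|\int F_n\,df|\le2^d(100R/R')^n$. Summing over $n\ge0$ and over $n>N$ proves (b), since $N\le d$. ∎

### A.3 Comparing Temperatures Far from the Data

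Write $x=r\theta$ and $z=1/r$. For a real polynomial $Q$, define

$$
\Phi_\kappa Q(\theta,z)=\frac{Q(-\partial)k_\kappa(x)}{k_\kappa(x)} .
$$

This is a polynomial in $z$, so we allow $z$ to be complex. In Sections A.3 and A.4, $\|\cdot\|_t$ is the $L^t$ norm for the uniform probability measure on $S^{d-1}\times\{|z|=z_0\}$.

Fix $\beta>2$ with $\kappa_2\sqrt{\beta-1}<1$. By [12], every real spherical harmonic $H$ of degree $\ell$ satisfies

$$
\|H\|_\beta\le(\beta-1)^{\ell/2}\|H\|_2 .\tag{6}
$$

**Lemma A.2.** *Let $\deg Q\le N$. For $i\ge2$,*

$$
\|\Phi_iQ\|_\beta+\|\theta\cdot\Phi_i\nabla Q\|_\beta\le C\|\Phi_1Q\|_2,\qquad\|\Phi_i\nabla Q\|_\beta\le C\|\Phi_1\nabla Q\|_2 .\tag{7}
$$

*Furthermore,*

$$
\|\Phi_1\nabla Q\|_2\le2\Big\|\sum_{i=1}^m a_i\Phi_i\nabla Q\Big\|_2 .\tag{8}
$$

*Proof.* **An explicit basis.** The Bessel polynomials are

$$
Y_n(t)=\sum_{l=0}^n\frac{(n+l)!}{(n-l)!\,l!}\Big(\frac t2\Big)^l,\qquad Y_{-n-1}=Y_n\qquad(n\ge0).
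$$

Since $(n+l)!/(n-l)!\le(n(n+1))^l$, we have $Y_n(t)\le e^{n(n+1)t/2}$ for $t\ge0$. For $0\le n\le N$, both $Y_{n-1}(z_0/\kappa_i)$ and $Y_{n-2}(z_0/\kappa_i)$ are therefore at most $e^{C\varepsilon(n+1)}$.

For $n\in\mathbb Z$, let $g_n(r)=(\kappa z)^nY_{n-1}(z/\kappa)e^{-\kappa r}$. Then $g_0=k_\kappa$ and $g_{-1}=K_\kappa$. The Bessel recurrences read

$$
-r^{-1}g_n'=g_{n+1},\qquad r^2g_{n+2}=\kappa^2g_n+(2n+1)g_{n+1} .
$$

They imply $(\kappa^2-\Delta)g_n=(d-1-2n)g_{n+1}$ for $r>0$. For a homogeneous harmonic polynomial $H$ of degree $\ell$, Hobson's formula gives $H(-\partial)g_n=H(x)g_{n+\ell}$.

For $\ell+2j\le N$, put $n=\ell+j$ and

$$
E^\kappa_{H,j}(\zeta)=\frac{H(\zeta)(\kappa^2-|\zeta|^2)^j}{z_0^j\prod_{l=0}^{j-1}(d-1-2l)} .
$$

Abbreviate this by $E$, and let $\gamma_j=(d+1)/(d+1-2j)\le2$. The preceding identities give

$$
\Phi_\kappa E=\kappa^nH(\theta)(z/z_0)^jY_{n-1}(z/\kappa),\qquad E(-\partial)K_\kappa=\gamma_jz_0^{-j}H(x)g_{n-1} .\tag{9}
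$$

Applying $Q(-\partial)$ to the first identity in (2) gives, for any $Q$,

$$
(\nabla Q)(-\partial)k_\kappa=x\,Q(-\partial)k_\kappa+\nabla\big[Q(-\partial)K_\kappa\big].\tag{10}
$$

From (9) and (10),

$$
\theta\cdot\Phi_\kappa\nabla E=\gamma_j\kappa^{n-1}H(\theta)(z/z_0)^j\Big[\ell\,Y_{n-2}(z/\kappa)-\frac{2j\kappa}{(d+1)z}Y_{n-1}(z/\kappa)\Big].\tag{11}
$$

**Inversion at $\kappa=1$.** We claim that for $1\le l\le n$, the coefficient of $z^l$ in $Y_{n-l-1}(z)Y_{n-2}(-z)$ is zero. Up to sign, this coefficient is

$$
\operatorname{Res}_{r=0}\ r\,g_{n-l}(r)\,g_{2-n}(-r).
$$

The operator $-r^{-1}\partial_r$ raises the index of either factor. Integration by parts therefore turns the residue into $\pm\operatorname{Res}_{r=0}\,r\,g_{2-l}(r)e^r$. This vanishes because $rg_{2-l}$ is entire for $l\ge1$.

Now expand

$$
Q=\sum_{\ell+2j\le N}E^1_{H_{\ell j},j},\qquad G:=\Phi_1Q=\sum_{\ell,j}G_{\ell j}(\theta)(z/z_0)^j ,
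$$

with $H_{\ell j}$ and $G_{\ell j}$ harmonic of degree $\ell$. Set $H_{\ell j}=0$ when $\ell+2j>N$. The expansion of $G$ is orthogonal, and by (9) it involves only $\ell,j\le N$. Thus $n=\ell+j\le2N$, a range in which the above bounds on $Y_{n-1}$ and $Y_{n-2}$ still hold with a larger $C$.

By the claim and (9), $H_{\ell j}$ is the coefficient of $(z/z_0)^j$ in

$$
Y_{n-2}(-z)\sum_{j'}G_{\ell j'}(z/z_0)^{j'} .
$$

Consequently,

$$
\|H_{\ell j}-G_{\ell j}\|_2\le\big(e^{C\varepsilon(n+1)}-1\big)\|G\|_2 .\tag{12}
$$

**Changing temperature.** Let $\kappa=\kappa_i<1$. The binomial theorem gives

$$
E^1_{H,j}=\sum_{l=0}^j c_{jl}E^\kappa_{H,j-l},\qquad c_{j0}=1,\qquad0\le c_{jl}\le\binom jl(2\varepsilon)^l .\tag{13}
$$

Here we used that every factor $d-1-2l$ in the normalization is at least $d/2$. By (9), on $|z|=z_0$,

$$
\big|\Phi_\kappa E^1_{H,j}-\kappa^nH(\theta)(z/z_0)^j\big|\le\kappa^n\big(e^{C\varepsilon(n+1)}-1\big)|H(\theta)| .
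$$

Let $D_\kappa$ multiply the $(\ell,j)$ term of $G$ by $\kappa^{\ell+j}$. Using (6) and (12), we obtain for small $\varepsilon$

$$
\|\Phi_\kappa Q-D_\kappa G\|_\beta\le C\sum_{n\ge0}(n+1)\big(\kappa\sqrt{\beta-1}\big)^n\big(e^{C\varepsilon(n+1)}-1\big)\|G\|_2\le C\varepsilon\|G\|_2 .\tag{14}
$$

Also $\|D_\kappa G\|_\beta\le C\|G\|_2$ by (6). This bounds $\Phi_\kappa Q$.

Next, (11), (13) and $1/((d+1)z_0)\le\varepsilon$ give

$$
|\theta\cdot\Phi_\kappa\nabla E^1_{H,j}|\le C(n+1)\kappa^ne^{C\varepsilon(n+1)}|H| .
$$

The same summation bounds $\theta\cdot\Phi_\kappa\nabla Q$. Applying the bound for $\Phi_\kappa Q$ to each component of $\nabla Q$, and using Minkowski's inequality in $L^{\beta/2}$, completes (7).

Finally, $\sum_i a_iD_{\kappa_i}$ is diagonal in an orthogonal decomposition, with entries at least $1$. Applying (14) componentwise, with $C\varepsilon\le1/2$, proves (8). ∎

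For the moment polynomial $P$, write

$$
\varphi_i=\Phi_iP,\qquad\eta_i=\Phi_i\nabla P,\qquad\bar\eta_i(z)=\int\theta\cdot\eta_i\,d\theta,\qquad u=\frac{z\,P(-\partial)K_1}{k_1} .
$$

By (9), these have degree at most $N$ in $z$ and harmonic degree at most $N$. Moreover $u(\theta,0)=P(\theta)$.

**Lemma A.3.** $\ \|u\|_2+\|\varphi_1\|_2\le C\big(d^{-1/2}\|\eta_1\|_2+\varepsilon^{-1}\|\bar\eta_1\|_2\big).$

*Proof.* Put $U=re^{-r}u$. Equations (2) and (10) give

$$
e^{-r}\varphi_1=\frac{(1-\Delta)U}{d+1},\qquad e^{-r}\eta_1=xe^{-r}\varphi_1+\nabla U .\tag{15}
$$

The tangential part of $\eta_1$ is therefore $\nabla_\theta u$. With $\bar u=\int u\,d\theta$, the Poincaré inequality on the sphere yields

$$
\|u-\bar u\|_2\le(d-1)^{-1/2}\|\eta_1\|_2 .
$$

The radial part of (15) is $\varphi_1=u+z(\theta\cdot\eta_1+z\partial_zu-u)$. Since $Nz_0\le\varepsilon$, we get $\|\varphi_1\|_2\le2\|u\|_2+z_0\|\eta_1\|_2$.

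It remains to bound $\bar u$. For $U_j=r^{1-j}e^{-r}$, direct differentiation gives

$$
r(1-\Delta)U_j+(d+1)U_j'=\big[-2j+(1-j)(2+j)z\big]U_j .
$$

Write $\bar u=\sum u_jz^j$ and $\bar\eta_1=\sum e_jz^j$. Averaging (15) over the sphere shows that

$$
2(j+1)u_{j+1}=-(d+1)e_j+(1-j)(2+j)u_j .
$$

Our choice of $\lambda$ gives $u_0=0$. By Parseval's identity,

$$
\|\bar u\|_2\le\tfrac12(d+1)z_0\|\bar\eta_1\|_2+Nz_0\|\bar u\|_2 .
$$

Thus $\|\bar u\|_2\le2\varepsilon^{-1}\|\bar\eta_1\|_2$. Since $z_0\le d^{-1/2}$ for large $d$, the lemma follows. ∎

### A.4 The Exterior Estimate

**Proposition A.4.** *For $|x|\ge R_1/2$,*

$$
|W|+|\nabla W|+|k_1*f|\le\vartheta K_1,\qquad\text{where }\ \vartheta=C^dL^{-N}\|f\|_*+C_dv .
$$

*Proof.* **Taylor remainders.** Define

$$
s(\theta,z;y)=\frac{2\theta\cdot y-z\,y\cdot y}{1+\sqrt{1-2z\,\theta\cdot y+z^2\,y\cdot y}} .
$$

For real $y$ and $z>0$, this equals $|x|-|x-y|$. Hence

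$$
\frac{k_i*f}{k_i}=\int e^{\kappa_is}df,\qquad\frac{k_i*(yf)}{k_i}=\int ye^{\kappa_is}df,\qquad\frac{zW}{k_1}=\int(1+z-zs)e^sdf .\tag{16}
$$

Suppose $200R\le R'\le d$. For complex $|y|\le R'$ and $|z|\le1/(4R')$, the function $s$ is holomorphic and $|s|\le3R'$. The integrands in (16) are then bounded by $C^d$. Replacing them by their Taylor polynomials of degree $N$ in $y$ produces $\varphi_i$, $\eta_i$ and $u$, respectively. By Lemma A.1(b), each replacement has error at most

$$
C^d(R/R')^N\|f\|_*\qquad\text{for }|z|\le1/(4R').\tag{17}
$$

**Coefficients.** Take $\delta\le\varepsilon$. For real $y\in B_R$ and $|z|\le2z_0$,

$$
s=\theta\cdot y+O(z_0R^2)=\theta\cdot y+O(\delta).
$$

For $\mu\in\{p,q\}$, it follows that

$$
Z_i^\mu:=\int e^{\kappa_is}d\mu=(1+O(\delta))\int e^{\kappa_i\theta\cdot y}d\mu\ne0 .
$$

Thus $M_i$ and $\mathbf V$ extend holomorphically in $z$ to this disc, with $|M_i|\le2R$ and $|Z_i^\mu|^{\pm1}\le C^d$.

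Fix a finite $t\ge1$. By (3), the functions $\theta\cdot y$ and $e^{\pm\kappa_i\theta\cdot y}-1$ have $L^t(d\theta)$ norm $O_t(\delta)$. Jensen's inequality gives $|Z_i^\mu|^{-1}\le2\int e^{-\kappa_i\theta\cdot y}d\mu$. Put $b_i=Z_1^q/Z_i^q$, so that $b_1=1$. The inequalities of Minkowski and Hölder now give, uniformly in $z$,

$$
\|b_i-1\|_{L^t(d\theta)}+\|b_i\,\theta\cdot M_i\|_{L^t(d\theta)}=O_t(\delta).\tag{18}
$$

We use this with $1/t+1/\beta=1/2$.

**The truncated equation.** Apply (17) with $R'=\varepsilon d/8$. The errors on $|z|\le2z_0$ are at most $C^d(Rz_0)^N\|f\|_*$.

By (4) and Lemma A.1(b), $|\mathbf V|\le C_d\|f\|_*$ on this disc. On its positive radius, $|\mathbf V|\le v$. The harmonic measure of that radius in the slit disc is bounded below on $|z|=z_0$. The two-constants theorem [15] therefore gives, for an absolute $c\in(0,1)$,

$$
|\mathbf V|\le C_d\,v^c\|f\|_*^{1-c}\qquad\text{on }|z|=z_0 .
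$$

By Young's inequality, this is at most $(Rz_0)^N\|f\|_*+C_dv$.

Multiplying (4) by $Z_1^q$, we obtain on $|z|=z_0$

$$
\sum_ia_i\eta_i=\sum_{i\ge2}a_i(1-b_i)\eta_i+\sum_ia_ib_iM_i\varphi_i+\mathrm{Err},\tag{19}
$$

where $|\mathrm{Err}|\le e_*:=C^d(Rz_0)^N\|f\|_*+C_dv$.

**Absorption.** Equations (7), (8), (18) and (19) give

$$
\|\eta_1\|_2\le C\big(\delta\|\eta_1\|_2+R\|\varphi_1\|_2+e_*\big).
$$

Here we used Hölder's inequality for $i\ge2$, and $|M_1|\le2R$ for $i=1$. For small $\delta$,

$$
\|\eta_1\|_2\le C(R\|\varphi_1\|_2+e_*).\tag{20}
$$

Let $\bar P$ be the average of $P$ over the orthogonal group. Then $\Phi_i\nabla\bar P=\bar\eta_i\,\theta$, so (8) gives $\|\bar\eta_1\|_2\le2\|\sum_ia_i\bar\eta_i\|_2$.

Take the scalar product of (19) with $\theta$, and average in $\theta$. By (7) and (18), the terms with $i\ge2$ have norm at most $C\delta\|\varphi_1\|_2$. The term $\int(\theta\cdot M_1)\varphi_1\,d\theta$ obeys the same bound, by Cauchy–Schwarz in $\theta$. Therefore

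$$
\|\bar\eta_1\|_2\le C(\delta\|\varphi_1\|_2+e_*).\tag{21}
$$

Insert (20) and (21) into Lemma A.3. Since $R/\sqrt d=\delta$, the coefficient of $\|\varphi_1\|_2$ on the right is at most $C\delta/\varepsilon$, which we make less than $1/2$. We conclude that

$$
\|u\|_2+\|\varphi_1\|_2+\|\eta_1\|_2\le CR\,e_*/\varepsilon\le C^de_* .
$$

**Returning to real points.** The harmonics of degree at most $N$ span a space of dimension at most $4^d$, so their supremum norm is at most $2^d$ times their $L^2$ norm. The degrees in $z$ are also at most $N$. Thus, for $0<z\le2/R_1$,

$$
|u|+|\varphi_1|+|\eta_1|\le C^d(R_1z_0)^{-N}e_*\le C^dL^{-N}\|f\|_*+C_dv .
$$

By (17) with $R'=R_1/8$, the three quantities in (16), for $i=1$, satisfy a bound of the same form. The identity $\nabla W=k_1*(yf)-x\,(k_1*f)$ finishes the proof. ∎

### A.5 The Interior Estimate

**One operator for all temperatures.** For $i\ge2$, put

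$$
h_i(\xi)=\frac{1+|\xi|^2}{\kappa_i^2+|\xi|^2},\qquad\widehat\nu_i=h_i^\alpha-1,\qquad\widehat\mu_i=\frac{(1+|\xi|^2)(h_i^{\alpha-1}-1)}{d+1} .
$$

Expand the powers of $h_i=\big(1-\frac{1-\kappa_i^2}{1+|\xi|^2}\big)^{-1}$ in binomial series. Since $(1+|\xi|^2)^{-1}$ is the Fourier transform of a radial probability measure, $\nu_i$ and $\mu_i$ are finite positive radial measures. Bernoulli's inequality gives $\widehat\mu_i\le\frac12h_i^{\alpha-1}\le h_i^\alpha$. By (2),

$$
K_i/\kappa_i=K_1+\nu_i*K_1,\qquad k_i/\kappa_i=k_1+\mu_i*K_1 .\tag{22}
$$

Let

$$
S=\sum_i\frac{a_i\kappa_i}{k_i*q}\ge1,\qquad\pi_i=\frac{a_i\kappa_i}{S\,(k_i*q)},\qquad M=\sum_i\pi_iM_i .
$$

Dividing (4) by $S$ gives $\mathcal LW=\lambda\mathbf V/S$, where

$$
\mathcal Lg=\nabla g+\frac{x-M}{d+1}(1-\Delta)g+\sum_{i\ge2}\pi_i\big[\nu_i*\nabla g+(x-M_i)\,\mu_i*g\big].
$$

In particular, $|\mathcal LW|\le2v$.

For real $x$ we have $|M_i|,|M|\le R$. Each $\log k_i$ is $1$-Lipschitz. Differentiating the quotient that defines $M_i$ shows that $DM_i$ is an average of rank-one matrices of norm at most $2R$. Also $|\nabla\pi_i|\le2\pi_i$. Hence $M$ is Lipschitz, and $DM$ has nuclear norm at most $4R$ almost everywhere.

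**The weight.** Put $\rho=8Rd/N$, and take $L\ge16/\varepsilon^2$ so that $R\le\rho\le R_1$. Define

$$
\gamma=d-N,\qquad\omega=(1+|x|^2/\rho^2)^{-\gamma/2},\qquad\|g\|_\omega^2=\int|g|^2\omega .
$$

Differentiation gives

$$
\Delta\omega\le-\frac{\gamma(N-2)}{\rho^2+|x|^2}\,\omega .
$$

Thus $\omega$ is superharmonic. By Jensen's inequality, convolution with any radial probability measure is a contraction for $\|\cdot\|_\omega$. On $B_{3R_1}$ we also have $\Delta\omega\le-\Lambda\omega$, where $\Lambda=dN/(40R_1^2)$.

**Proposition A.5.** *If $g\in C^2$ is supported in $B_{R_1}$, then*

$$
\|g\|_\omega+\|\nabla g\|_\omega\le C_\varepsilon\|\mathbf 1_{B_{R_1}}\mathcal Lg\|_\omega .
$$

*Proof.* **Hardy's inequality.** We have $\operatorname{div}(\omega x)\ge N\omega$. Integrating this against $g^2$ gives

$$
\|g\|_\omega\le(2R_1/N)\|\nabla g\|_\omega .\tag{23}
$$

**The principal part.** For a Lipschitz vector field $X$, Rellich's identity is

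$$
-\int(X\cdot\nabla g)\Delta g=\int\big(\nabla g\cdot DX\,\nabla g-\tfrac12(\operatorname{div}X)|\nabla g|^2\big).
$$

Take $X=\omega(x-M)$, and use $\nabla\log\omega=-\gamma x/(\rho^2+|x|^2)$. The terms of the integrand on the right have the following lower bounds, in units of $\omega|\nabla g|^2$:

- differentiating $x$ contributes $1-d/2$;
- differentiating $M$ contributes at least $-6R$;
- pairing $\nabla\omega$ with $x$ contributes at least $-\gamma/2$;
- pairing $\nabla\omega$ with $M$ contributes at least $-3\gamma R/(4\rho)\ge-3N/32$.

Since $R\le\sqrt d$, for large $d$ we obtain

$$
\int\omega\,\nabla g\cdot\Big(\nabla g-\frac{x-M}{d+1}\Delta g\Big)\ge\frac{2+N/2-3N/32-6R}{d+1}\|\nabla g\|_\omega^2\ge\frac N{4d}\|\nabla g\|_\omega^2 .\tag{24}
$$

**The convolution terms.** Fix $x\in B_{R_1}$, and let $\bar\omega(t)$ be the mean of $\omega$ on the sphere of radius $t$ about $x$. It is nonincreasing. For $t\le2R_1$,

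$$
t^{d-1}\bar\omega'(t)\le-\Lambda\int_0^tr^{d-1}\bar\omega(r)\,dr\le-\frac\Lambda dt^d\,\bar\omega(t).
$$

Hence $\bar\omega(t)\le e^{-\Lambda t^2/(2d)}\omega(x)$.

By Jensen's inequality, averaging over spheres of radius $t$ has norm at most $e^{-\Lambda t^2/(4d)}$ as an operator on $L^2(B_{R_1},\omega)$, with functions extended by zero. For $t>2R_1$ this operator is zero. Convolution with a finite positive radial measure $\mu$ therefore has norm at most

$$
\int e^{-\Lambda|y|^2/(4d)}d\mu(y)=\mathbb E\,\widehat\mu(\xi),\qquad\xi\sim\mathcal N\Big(0,\frac\Lambda{2d}I\Big).
$$

Put $t_0=\kappa_m^4/(4e)$. The chi-squared lower-tail bound gives

$$
\Pr(|\xi|^2\le\Lambda t_0/2)\le(et_0)^{d/2}=2^{-d}\kappa_m^{2d} .
$$

Moreover, $h_i^\alpha\le\min\{\kappa_m^{-2d},e^{\alpha/|\xi|^2}\}$. It follows that

$$
\mathbb E\,h_i^\alpha\le e^{2\alpha/(\Lambda t_0)}+2^{-d} .
$$

Since $\alpha/\Lambda\le C_\varepsilon L^2\delta^2$, for small $\delta$ convolution with $\nu_i$ has norm at most $C_\varepsilon L^2\delta^2+2^{-d}$. Convolution with $\mu_i$ has norm at most $2$.

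On $B_{R_1}$ we have $|x-M|,|x-M_i|\le2R_1$. By (23) and $R_1^2/N\le C_\varepsilon L^2\delta^2$, the terms of $\mathcal Lg$ omitted from (24) have norm on this ball at most

$$
(C_\varepsilon L^2\delta^2+C2^{-d})\|\nabla g\|_\omega .
$$

For small $\delta$ and large $d$, this is at most $\frac N{8d}\|\nabla g\|_\omega$. Thus

$$
\int\omega\,\nabla g\cdot\mathcal Lg\ge\frac N{8d}\|\nabla g\|_\omega^2 .
$$

Cauchy–Schwarz and (23) complete the proof. ∎

### A.6 Proof of Theorem 3.1

Choose a smooth radial cutoff $0\le\chi\le1$, equal to $1$ on $B_{R_1/2}$ and supported in $B_{R_1}$, with $|\nabla\chi|\le C$ and $|\Delta\chi|\le Cd$. Write $W=g+g_{\rm out}$, where $g=\chi W$. Proposition A.4 and the identity $(1-\Delta)W=(d+1)k_1*f$ give

$$
|g_{\rm out}|+|\nabla g_{\rm out}|+\frac{|(1-\Delta)g_{\rm out}|}{d+1}\le C\vartheta K_1 .\tag{25}
$$

By (22), $\nu_i*K_1$ and $\mu_i*K_1$ are bounded by $C$. Since $\nu_i$ and $\mu_i$ are positive, $|\mathcal Lg_{\rm out}|\le CR_1\vartheta$ on $B_{R_1}$. We may assume $\vartheta\ge v$, so the same bound holds for $\mathcal Lg$.

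Next,

$$
\int_{B_{R_1}}\omega\le\frac dN|B_1|\rho^{d-N}R_1^N\le C_\varepsilon^d\,|B_R|\,L^N .
$$

Proposition A.5 now gives

$$
\|g\|_\omega+\|\nabla g\|_\omega\le C_\varepsilon^d\,|B_R|^{1/2}L^{N/2}\vartheta .\tag{26}
$$

Apply Lemma A.1(a). For $\mu_0*g$, use (26), the contraction property, and $\omega\ge10^{-d/2}$ on $B_{3R}$. For $\mu_0*g_{\rm out}$, use (25). The result is

$$
\|f\|_*\le C_\varepsilon^dL^{N/2}\vartheta\le C_\varepsilon^dL^{-N/2}\|f\|_*+C_dv .
$$

The constant $C_\varepsilon$ does not depend on $L$, and $N\ge\varepsilon^2d/2$. We fix $L$ so large that $C_\varepsilon L^{-\varepsilon^2/4}\le1/2$. Then $\|f\|_*\le C_dv$, and hence $\vartheta\le C_dv$.

Equations (25) and (26) yield $\|W\|_{H^1}\le C_dv$. By (2), this is equivalent to $\|f\|_{H^{-d-2}}\le C_dv$. Finally, $|1-\lambda|=|\int f*\psi|\le\|f\|_*$ and $\|q\|_{H^{-d-2}}\le C_d$. Therefore

$$
\|p-q\|_{H^{-d-2}}\le C_dv .
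$$

In particular, $v=0$ implies $p=q$.

For the Wasserstein bound, take a $1$-Lipschitz function that vanishes at zero. Multiply it by a fixed smooth cutoff equal to $1$ on $B_R$, and mollify at scale $t\le1$. The error on $B_R$ is at most $C_dt$, and the $H^{d+2}$ norm is at most $C_dt^{-d-1}$. By Kantorovich duality,

$$
\mathcal W_1(p,q)\le C_d(t+t^{-d-1}v).
$$

For $0<v\le1$, choose $t=v^{1/(d+2)}$. For $v>1$, use $\mathcal W_1\le2R$. ∎

## B Derivations for Gaussian Kernels

We prove Theorem 3.2. Differentiating the kernel gives the score identity of [1],

$$
\mathbf V^{G_t}_{p,q}=\frac1{2t}\nabla\log\frac{G_t*p}{G_t*q} .
$$

For positive integers $b,c$, write $\Pi_\mu=(G_1*\mu)^b(G_{1/2}*\mu)^c$. It suffices to find nonproportional, compactly supported, finite positive measures on $\mathbb R$ such that

$$
(G_T*p)\,\Pi_p=(G_T*q)\,\Pi_q .\tag{27}
$$

Indeed, (27) implies $2T\,\mathbf V^{G_T}+2b\,\mathbf V^{G_1}+c\,\mathbf V^{G_{1/2}}\equiv0$. Normalizing the measures changes none of these fields. After embedding in $\mathbb R^d$, the ratios $(G_t*p)/(G_t*q)$ depend only on the original coordinate, so the identity persists.

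**Cancellation at five points.** Let $X=\{-\frac13,\frac13,0,-H,H\}$, with $H$ large. For $\phi\in\mathbb R^X$, define

$$
p_\phi=\sum_{x\in X}e^{\phi_x}\delta_x,\qquad F(\phi)_x=\phi_x+\log\Pi_{p_\phi}(x).
$$

The Jacobian of $F$ is $I+bJ\operatorname{diag}(e^\phi)$, where

$$
J_{xy}=\frac{G_1(x-y)}{(G_1*p_\phi)(x)}+\frac cb\,\frac{G_{1/2}(x-y)}{(G_{1/2}*p_\phi)(x)} .
$$

Let $\phi^0$ equal $0$ at the three inner points and $3H^2/4$ at $\pm H$. Take $c/b=\lceil e^{H^2/4+H/6}\rceil$. At an inner point $x$, as $H\to\infty$,

$$
(G_1*p_{\phi^0})(x)\asymp1,\qquad(G_{1/2}*p_{\phi^0})(x)\asymp e^{H^2/4+H|x|} .
$$

The first term of $J$ thus dominates in the rows $\pm\frac13$, and the second dominates in the row $0$. Divide each row by its diagonal entry. The resulting matrix tends to the direct sum of $I_2$ and

$$
\begin{pmatrix}1&e^{-4/9}&e^{-1/9}\\e^{-4/9}&1&e^{-1/9}\\e^{-1/18}&e^{-1/18}&1\end{pmatrix}.
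$$

Its determinant is $(1-e^{-4/9})(1+e^{-4/9}-2e^{-1/6})$. This is negative, since $1+e^{-4/9}<1.65$ and $2e^{-1/6}>1.69$. Fix $H$ with $\det J<0$. Then fix an integer $b$ so large that $\det DF(\phi^0)<0$.

For these fixed parameters, $F(\phi)=\phi+(b+c)(\max_x\phi_x)\mathbf 1+O(1)$. The linear homotopy from the identity to $F$ is therefore proper: a bound on its value first bounds $\max_x\phi_x$, and then bounds $\phi$. So $F$ has Brouwer degree $1$. Its local degree at $\phi^0$ is $-1$, and hence some $\phi^1\ne\phi^0$ satisfies $F(\phi^1)=F(\phi^0)$. The difference $\phi^1-\phi^0$ is not a constant vector, because $F(\phi+t\mathbf 1)=F(\phi)+(1+b+c)t\mathbf 1$.

**Products of Gaussian mixtures.** Let $S=b+c/2$ and $T>S$. Let $(t_j)$ consist of $b$ copies of $1$ and $c$ copies of $1/2$. Completing the square gives

$$
G_{T-S}(\xi-x)\prod_jG_{t_j}(\xi-y_j)=G_T(\xi-\bar y)\,e^{T(\bar y-x)^2}\prod_jG_{t_j}(x-y_j),
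$$

where $\bar y=x+T^{-1}\sum_jt_j(y_j-x)$.

Integrate every $y_j$ against a nonzero finite positive measure $\mu$ on $[-H-1,H+1]$. For $x\in X$, we obtain

$$
G_{T-S}(\cdot-x)\,\Pi_\mu=m_x(\mu)\;G_T*\Gamma_x(\mu).\tag{28}
$$

Here $\Gamma_x(\mu)$ is a probability measure supported within $O(1/T)$ of $x$, and $m_x(\mu)=\Pi_\mu(x)e^{O(1/T)}$. Both error bounds are uniform in $\mu$. Both $\Gamma_x$ and $m_x$ are weakly continuous in $\mu$.

**Cancellation everywhere.** Choose a closed ball $\mathcal B$ about $\phi^0$ on which $F$ is injective and which contains no vector $\phi^1+t\mathbf 1$. The set $F(\mathcal B)$ contains a neighborhood of $F(\phi^0)$.

Let $0<\iota<1/6$. For $\phi\in\mathcal B$ and probability measures $\sigma_x,\sigma_x'$ on $[x-\iota,x+\iota]$, put

$$
p=\sum_xe^{\phi_x}\sigma_x,\qquad q=\sum_xe^{\phi^1_x}\sigma'_x,\qquad\mathcal E_x=\phi_x+\log m_x(p)-\phi_x^1-\log m_x(q).
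$$

Then $\mathcal E=F(\phi)-F(\phi^0)+o(1)$, uniformly, as $\iota\to0$ and $T\to\infty$. Choose $\iota$ small and then $T$ large. The map

$$
(\phi,\sigma,\sigma')\longmapsto\Big((F|_{\mathcal B})^{-1}\big(F(\phi)-\mathcal E\big),\ \Gamma(q),\ \Gamma(p)\Big)
$$

is then a continuous self-map of a compact convex set, with the weak topology on measures. By the Schauder–Tychonoff theorem, it has a fixed point.

At the fixed point, $\mathcal E=0$, $\sigma=\Gamma(q)$ and $\sigma'=\Gamma(p)$. We may therefore define

$$
w_x=\frac{e^{\phi_x}}{m_x(q)}=\frac{e^{\phi_x^1}}{m_x(p)},\qquad w=\sum_xw_xG_{T-S}(\cdot-x).
$$

Equation (28) gives $G_T*p=w\,\Pi_q$ and $G_T*q=w\,\Pi_p$, which imply (27). The five intervals are disjoint and $\phi-\phi^1$ is not constant, so $p$ and $q$ are not proportional. ∎
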